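# Lower Bounds beyond W[2] for the Necessary and Possible Top-k Winners in Partial Voting Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters submit partial orders, a candidate is a possible (necessary) top-$k$ winner if it is among the $k$ highest-ranked candidates in some (every) completion of the votes. Imber and Kimelfeld identified scoring rules for which these problems are polynomial for each fixed $k$, and left their parameterized complexity for further study. We prove that the possible top-$k$ winner problem is W[SAT]-hard in $k$ for every positional scoring rule, even if each voter leaves at most one pair unordered. The earlier bound was W[2] for plurality, and the case of veto was left open. For these two rules, the problem is W[P]-complete when vote multiplicities are written in binary. For plurality with $m$ candidates, $n$ voters and fixed $k\ge4$, the exponent in the running time $m^{k-1}\mathrm{poly}(n)$ is optimal, unless formula satisfiability can be decided exponentially faster than by exhaustive search. The complement of the necessary top-$k$ winner problem is W[1]-complete for veto, equivalent to maximum coverage for plurality, and W[3]-hard for Borda. The last bound holds for every rule with polynomial scores whose score vectors drop somewhere at distance $m^{\Omega(1)}$ from both ends.

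## 1 Introduction

Many elections fill several places, such as the seats of a board or the slots of a shortlist. A simple way to fill $k$ places is to apply a *positional scoring rule*, such as plurality, veto or Borda, and take the $k$ candidates with the most points. If the preferences are only partly known, one would like to know who is already sure of a place and who still has a chance.

For a single place, these are the *necessary* and *possible winners* of Konczak and Lang [2005]. Necessary winners are tractable for all positional scoring rules. Among the pure rules, possible winners are tractable for plurality and veto and NP-complete otherwise [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012].

Imber and Kimelfeld [2020] introduced the versions with $k$ places, denoted NTW and PTW. For fixed $k$, they solved NTW in polynomial time for all rules with polynomial scores, and PTW for plurality and veto. Both algorithms try all sets of about $k$ candidates that might defeat the given one. They proved that PTW is W[2]-hard in $k$ for plurality, and later that the complement of NTW is W[1]-hard for every rule [Imber and Kimelfeld, 2021]. These results leave open whether PTW is fixed-parameter tractable for veto, and whether W[2] and W[1] are the right classes.

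We show that PTW is hard for the entire W-hierarchy. It is W[SAT]-hard for every positional scoring rule, even when each voter leaves at most one pair unordered (Theorem 2). So it belongs to no class W[$t$] unless the hierarchy collapses. The reason is that, once the stronger candidates are chosen, distributing the remaining votes can evaluate an arbitrary formula about that choice. With binary multiplicities it can evaluate an arbitrary circuit, and the problem is then W[P]-complete for plurality and veto (Theorem 3). The construction also limits improvements for fixed $k$. For plurality and $k\ge4$, saving even a superpolylogarithmic factor in $m$ over exhaustive search would prove a new circuit lower bound (Theorem 7).

For the complement of NTW, our bounds depend on where the score vector drops. The problem is W[1]-complete for veto and equivalent to maximum coverage for plurality (Theorems 4 and 5). For rules with polynomial scores, it is W[2]-hard if there is a drop polynomially far from the bottom, and W[3]-hard if there is one polynomially far from both ends (Theorem 6). The table summarizes the consequences for the standard rules.

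| Problem | Rule | Imber and Kimelfeld | This paper |
|---|---|---|---|
| PTW | plurality | W[2]-hard | W[SAT]-hard; W[P]-complete with binary multiplicities |
| PTW | veto | open | the same |
| complement of NTW | veto | W[1]-hard | W[1]-complete |
| complement of NTW | plurality | W[1]-hard | equivalent to maximum coverage, so W[2]-hard |
| complement of NTW | Borda | W[1]-hard | W[3]-hard |

Outside voting, the closest result we know of is the W[2]-hardness of $d$-orientable deletion for $d\ge2$ [Hanaka et al., 2020], which we also raise to W[SAT]-hardness. Possible winners with few unordered pairs were studied by Dey and Misra [2017]. Our proofs adapt the classical encodings of reachability by matchings [Chandra et al., 1984] and of circuits by flows with geometrically decreasing capacities [Goldschlager et al., 1982]. The bounds for fixed $k$ use the variable splitting of Pătraşcu and Williams [2010], and follow Abboud et al. [2016] in starting from branching programs.

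## 2 Preliminaries

We first fix the model and collect the facts that we use.

**Positional Scoring Rules.** An election has $m$ candidates and $n$ voters. A *positional scoring rule* specifies, for each $m\ge2$, natural numbers $s_m(1)\ge\dots\ge s_m(m)$ that are not all equal and are computable in time $\mathrm{poly}(m)$. A voter gives $s_m(j)$ points to the candidate in position $j$. Plurality is $(1,0,\dots,0)$, veto is $(1,\dots,1,0)$, Borda is $(m-1,\dots,0)$, and $t$-approval has $t$ ones followed by zeros.

Shifting and scaling the scores changes no outcome, so we assume that $s_m(m)=0$ and that the scores have greatest common divisor one. The rule has *polynomial scores* if $s_m(1)\le\mathrm{poly}(m)$. A *step* of $s_m$ is an index $\ell$ with $s_m(\ell)>s_m(\ell+1)$.

**Partial Profiles and Top-k Winners.** A *partial profile* has one partial order per voter, and a *completion* extends each of them to a linear order. In a completion, $x$ *defeats* $y$ if it has more points, or has equally many and precedes $y$ in a given linear order, the *tie breaker*. The input to our problems is a partial profile, a tie breaker, a candidate $c$ and a number $k\ge1$.

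- PTW asks whether fewer than $k$ candidates defeat $c$ in some completion.
- NTW asks whether this holds in every completion. Its complement, coNTW, asks whether at least $k$ candidates defeat $c$ in some completion.

We write PTW$\langle k\rangle$ and NTW$\langle k\rangle$ when $k$ is fixed. Otherwise, $k$ is the parameter.

**Theorem 1** ([Imber and Kimelfeld, 2020; 2021]). *NTW$\langle k\rangle$ is in polynomial time for rules with polynomial scores, and so is PTW$\langle k\rangle$ for plurality and veto. PTW is W[2]-hard for plurality, and coNTW is W[1]-hard for every positional scoring rule.*

**Parameterized Complexity.** Hardness and equivalence refer to FPT many-one reductions. Recall that
$$\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\mathrm{W}[3]\subseteq\dots\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}.$$
*Weighted satisfiability* asks for a satisfying assignment with exactly $h$ true variables, where $h$ is the parameter. We use the following facts [Flum and Grohe, 2006], in which $f$ is a computable function.

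- Weighted satisfiability is W[P]-complete for circuits and W[SAT]-complete for formulas. It is W[3]-complete for conjunctions of disjunctions of conjunctions of negative literals.
- Set cover is W[2]-complete.
- A problem is in W[P] if it can be decided in FPT time with $f(k)\log|x|$ nondeterministic bits on input $x$.
- A problem is in W[1] if it can be decided by a nondeterministic random-access machine that guesses only in its last $f(k)$ steps, and whose time, addresses and stored numbers are bounded by $f(k)\,\mathrm{poly}(|x|)$ [Chen et al., 2005].

**Additional Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. A *selection* is a tuple $a\in[N]^h$, where $N$ is given in unary. A *test* is a condition "$a_i\in A$" with $A\subseteq[N]$. The negation of a test is a test.

A *box* is a set $B=B_1\times\dots\times B_h$ of selections. The intersection of two boxes is a box. The complement of a box is a disjoint union of $h$ possibly empty boxes, one for each choice of the first coordinate with $a_i\notin B_i$. For a list $\mathcal B$ of boxes, $F_{\mathcal B}(a)$ is the number of its entries that contain $a$.

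**Lemma 1.** *With parameter $h$, deciding whether some selection satisfies a condition $\Phi$ is*

1. *W[P]-hard when $\Phi$ is a circuit over tests;*
2. *W[SAT]-hard when $\Phi$ is a formula over tests;*
3. *W[3]-hard when $\Phi$ is a conjunction of conditions $F_{\mathcal B}(a)\ge1$.*

*Proof.* We reduce from weighted satisfiability with variables $z_1,\dots,z_N$. Replace $z_j$ by $\bigvee_i(a_i=j)$. For each $i<h$, also require $\bigvee_j(a_i=j\wedge a_{i+1}>j)$, which is membership in a union of boxes. For part 3, note that $\bigwedge_{j\in J}\neg z_j$ becomes membership in the box $([N]\setminus J)^h$. ∎

We adjust scores with the circular votes of Baumeister et al. [2011]. Take a linear order with $x$ in position $p$ and $y$ in position $q>p$. Its $m$ cyclic shifts give all candidates the same total. Exchanging $x$ and $y$ in the unshifted vote moves $s_m(p)-s_m(q)$ points from $x$ to $y$. We call the resulting $m$ votes a *transfer*. If $q=p+1$ and we instead leave $x,y$ unordered, then the completion decides whether the points move. We call this an *optional transfer*.

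## 3 Hardness of Possible Top-k Winners

We first treat profiles that list every voter, and then profiles with binary multiplicities.

### 3.1 All Positional Scoring Rules

**Theorem 2.** *For every positional scoring rule, PTW is W[SAT]-hard, even if each voter leaves at most one pair of candidates unordered.*

The proof goes through the *overflow problem*. Its input is a set of bins $z$ with capacities $b(z)\ge0$, a list of items that each have a nonempty set of admissible bins, and a number $h$. A bin *overflows* if it receives more items than its capacity. The question is whether all items can be placed in admissible bins so that at most $h$ bins overflow. Capacities are written in unary. In the *succinct* version, capacities and multiplicities of items are written in binary.

The first lemma lets us switch items on and off. A *guarded system* $I$ consists of bins and items as above, where an item may carry a test, called its *guard*. For a selection $a$, let $I[a]$ be obtained by deleting the items whose guards fail. We say that $I[a]$ *fits* if its items can be placed with no overflow.

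**Lemma 2.** *Given a guarded system $I$ over $[N]^h$, one can construct in polynomial time an overflow instance with bound $h$ that is positive if and only if $I[a]$ fits for some $a$. The construction adds $h$ items and $hN$ bins of capacity zero, and also applies to succinct systems.*

*Proof.* Add a bin $(i,x)$ of capacity zero for each $i\in[h]$ and $x\in[N]$. For each $i$, add an item whose admissible bins are $(i,1),\dots,(i,N)$. For every item with guard "$a_i\in A$", make the bins $(i,x)$ with $x\notin A$ admissible as well.

Suppose that $I[a]$ fits. Put the $i$th new item in $(i,a_i)$, together with all items that have a failed guard on coordinate $i$. Place the other items as in $I[a]$. Only $h$ bins overflow.

Conversely, suppose that at most $h$ bins overflow, and let $(i,a_i)$ be the bin of the $i$th new item. These $h$ bins overflow. Hence no original bin overflows, and the other new bins are empty. No item of $I[a]$ is admissible in a bin $(i,a_i)$, so all these items lie in original bins. Thus $I[a]$ fits. ∎

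A *branching program* is an acyclic digraph with a start node, an accepting sink and a rejecting sink. Each inner node $u$ has a test and two successors: $u^1$ is taken if the test holds, and $u^0$ otherwise. The *size* is the number of inner nodes. A formula over $\wedge,\vee,\neg$ with $L$ leaves has a program of size $L$, which evaluates it from left to right.

**Lemma 3.** *Given a branching program of size $L$, one can construct in polynomial time a guarded system $I$ such that $I[a]$ fits if and only if the program accepts $a$. It has $2L+1$ items and $L+2$ bins, with capacities in $\{0,1\}$.*

*Proof.* The bins are the nodes. The rejecting sink has capacity zero, and all other nodes have capacity one. There is one unguarded item, admissible only in the start node. For each inner node $u$, there is an item with bins $\{u,u^1\}$ guarded by the test of $u$, and an item with bins $\{u,u^0\}$ guarded by its negation.

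In $I[a]$, each inner node $u$ retains exactly one item $e_u$. Its bins are $u$ and the successor of $u$ on input $a$. Let $u_0,\dots,u_t$ be the computation path of $a$. In a placement without overflow, the unguarded item fills $u_0$. This forces $e_{u_0}$ into $u_1$, which forces $e_{u_1}$ into $u_2$, and so on. The sink $u_t$ receives an item, so it is the accepting one.

Conversely, if $u_t$ accepts, place these items in the same way, and put $e_u$ in $u$ for every inner node off the path. ∎

It remains to express overflow by an election under an arbitrary rule. A *succinct profile* lists partial orders with binary multiplicities, and the copies of an order may be completed differently. (See Fitzsimmons and Hemaspaandra [2019] for this encoding of elections.)

**Lemma 4.** *For every positional scoring rule, the overflow problem reduces in polynomial time to PTW with $k=h+1$ and at most one unordered pair per voter. The succinct version reduces in the same way to PTW on succinct profiles.*

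*Proof.* Let $Z$ be the set of bins and $E$ the set of listed items. Item $e$ has admissible set $S_e$ and multiplicity $w_e$, which is one in the ordinary version. Let $\beta$ be the largest capacity.

The candidates are $Z\cup E\cup\{c,d\}$, and $c$ is first in the tie breaker. Fix a step $\ell$ of $s_m$, and call $s_m(\ell)-s_m(\ell+1)$ points a *unit*. The profile has two parts.

- Transfers from $d$ give $\beta$ units to $c$, $\beta-b(z)$ units to each bin $z$, and $\beta+w_e$ units to each $e\in E$.
- For each $e\in E$ and $z\in S_e$, there are $w_e$ optional transfers of a unit from $e$ to $z$.

Repeating a transfer only changes multiplicities, so the construction is polynomial in both versions.

The candidate $d$ never defeats $c$. A candidate $e\in E$ defeats $c$ exactly when it passes on fewer than $w_e$ units. A bin $z$ defeats $c$ exactly when the optional transfers bring it more than $b(z)$ units. Hence a placement yields a completion in which precisely the overflowing bins defeat $c$.

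Conversely, take a completion in which at most $h$ candidates defeat $c$. If $e$ passes on at least $w_e$ units, place its copies according to $w_e$ of these units. Otherwise $e$ defeats $c$, and we put all its copies in one admissible bin. Every overflowing bin either defeats $c$ or is the one bin chosen for some $e$ that defeats $c$. So at most $h$ bins overflow. ∎

Theorem 2 follows by applying Lemmas 3, 2 and 4, in this order, to the problem of Lemma 1(2).

The same argument applies to *$d$-orientable deletion*, which asks whether the edges of a graph can be oriented so that at most $h$ vertices have in-degree above $d$.

**Corollary 1.** *For every fixed $d\ge2$, $d$-orientable deletion is W[SAT]-hard with parameter $h$.*

*Proof.* By Lemma 7 of Hanaka et al. [2020], we may give each vertex its own in-degree capacity in $\{0,\dots,d\}$ without changing $h$. Take an overflow instance produced by Lemmas 3 and 2. The bins become vertices with the same capacities. Adapting their gadget, replace each item with bins $z_1,\dots,z_t$ by a new path $v_1,\dots,v_t$ and the edges $v_jz_j$. The capacity of $v_j$ is its degree minus one, which is at most two.

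To place the item in $z_i$, orient all edges of this tree towards $z_i$. Conversely, if no $v_j$ exceeds its capacity, then each $v_j$ has an outgoing edge. The path has only $t-1$ edges, so some edge points to a bin, and we place the item there. If some $v_j$ exceeds its capacity, we place the item in any admissible bin and charge the possible overflow to $v_j$. ∎

### 3.2 Plurality and Veto with Multiplicities

For succinct profiles we obtain the exact class.

**Theorem 3.** *For plurality and for veto, PTW on succinct profiles is W[P]-complete.*

*Proof.* <u>Membership.</u> Guess a set $X$ of at most $k-1$ candidates that are allowed to defeat $c$. Under plurality, we may assume that every voter who can rank $c$ first does so. Under veto, we may assume that $c$ is ranked last only by voters who have no alternative. In both cases this fixes the score of $c$. Each candidate outside $X\cup\{c\}$ then has an upper bound on its first places, or a lower bound on its last places. Whether the remaining voters can meet these bounds is a maximum-flow problem with binary capacities.

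<u>Hardness.</u> By Lemmas 1, 2 and 4, it suffices to turn a circuit over tests into a succinct guarded system $I$ such that $I[a]$ fits exactly when the circuit accepts $a$.

Let $g_1,\dots,g_L$ be the nodes of the circuit, with output $g_L$. We may assume that each node is a test or the NAND of two earlier nodes, possibly equal. Put $W_j=9^{L-j}$ and $W=\sum_jW_j$. There are two bins $g_j^0,g_j^1$ of capacity $W_j$ for each $j$, and one bin $z$ of capacity $W$. The items are as follows.

- If $g_j$ is a test, it has $2W_j$ items with bins $\{z,g_j^1\}$ guarded by the test, and $2W_j$ items with bins $\{z,g_j^0\}$ guarded by its negation.
- If $g_j$ is the NAND of $g_p$ and $g_q$, it has $2W_j$ items with bins $\{z,g_p^\alpha,g_q^\beta,g_j^{1-\alpha\beta}\}$ for each $\alpha,\beta\in\{0,1\}$.
- One additional item has bins $\{z,g_L^0\}$.

Fix $a$. For a set $Y$ of bins other than $z$, let $\varphi_j(Y)$ be the number of items of $g_j$ in $I[a]$ whose bins all lie in $Y\cup\{z\}$, minus $W_j\,|Y\cap\{g_j^0,g_j^1\}|$. Every item is admissible in $z$. So, by Hall's theorem, $I[a]$ fits if and only if
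$$\sum_j\varphi_j(Y)+\mathbf 1[g_L^0\in Y]\le W\quad\text{for all }Y.\tag{1}$$

Say that $Y$ is *correct at $j$* if $Y\cap\{g_j^0,g_j^1\}=\{g_j^v\}$, where $v$ is the value of $g_j$ on $a$. We always have $\varphi_j(Y)\le8W_j$. If $Y$ is correct at all indices below $j$, then
$$\varphi_j(Y)=2W_j\,\mathbf 1[g_j^v\in Y]-W_j\,|Y\cap\{g_j^0,g_j^1\}|.$$
This equals $W_j$ if $Y$ is correct at $j$, and is at most zero otherwise.

Consequently, if $j$ is the first index at which $Y$ is incorrect, then
$$\sum_i\varphi_i(Y)\le\sum_{i<j}W_i+8\sum_{i>j}W_i=\sum_{i\le j}W_i-1\le W-1,$$
and $Y$ satisfies (1). For the unique $Y$ that is correct everywhere, the sum is $W$. This set satisfies (1) exactly when $g_L^0\notin Y$, that is, when the circuit accepts $a$. ∎

## 4 Hardness of Necessary Top-k Winners

We now turn to coNTW, where our bounds depend on the rule.

### 4.1 Plurality and Veto

For veto, the known lower bound is tight.

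**Theorem 4.** *For veto, coNTW is W[1]-complete.*

*Proof.* Hardness is part of Theorem 1. For membership, we may assume that every voter who can rank $c$ last does so. Each other candidate $y$ then defeats $c$ exactly when it is ranked last at most $b(y)$ times, for a known integer $b(y)$. Only candidates with $b(y)\ge0$ can defeat $c$.

For each remaining voter $v$, let $M_v$ be the set of candidates that $v$ can rank last. Consider a set $X$ of $k$ candidates with $b(y)\ge0$. A voter with $M_v\not\subseteq X$ can put a candidate outside $X$ last. By Hall's theorem, all members of $X$ can defeat $c$ together if and only if
$$|\{v:M_v\subseteq Y\}|\le\sum_{y\in Y}b(y)\quad\text{for all }Y\subseteq X.$$
In polynomial time, store the sorted sets $M_v$ and their multiplicities in a trie. Then guess $X$. Looking up its $2^k$ subsets and checking the inequalities takes a number of steps that depends only on $k$. ∎

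*Maximum coverage* asks, given a family of sets and numbers $k$ and $\theta$, whether some $k$ of the sets cover at least $\theta$ elements. The parameter is $k$. Set cover is a special case, so the problem is W[2]-hard.

**Theorem 5.** *For plurality, coNTW is equivalent to maximum coverage.*

*Proof.* <u>From maximum coverage.</u> We may assume that every element lies in some set, and that $\theta$ is positive and at most the number of elements. The candidates are the sets and $c$, and $c$ is last in the tie breaker. A voter can be restricted to vote within a nonempty set $S$ of candidates by placing $S$, unordered, above all the others. We use three kinds of voters:

- one voter for each element, who can vote for the sets that contain it;
- $(k-1)\theta$ free voters, who can vote for any set;
- $\theta$ voters who vote for $c$.

A set defeats $c$ exactly when it gets at least $\theta$ votes. If $k$ sets do so, then at least $\theta$ of their votes come from elements, which they cover. Conversely, if $k$ sets cover $\theta$ elements, let these elements vote for them. The free voters can then raise each of the $k$ sets to $\theta$ votes.

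<u>To maximum coverage.</u> We may assume that $c$ is ranked first only by voters who have no alternative. Each other candidate $y$ then needs a known number $b(y)\in\{0,\dots,n+1\}$ of votes to defeat $c$. Let $V(y)$ be the set of voters who can rank $y$ first.

Consider selections $a$ consisting of candidates $y_1,\dots,y_k\ne c$ and a number $\sigma_J\in\{0,\dots,n\}$ for each nonempty $J\subseteq[k]$. There are $h=k+2^k-1$ coordinates, and it does not matter that their ranges differ. Define
$$G_J=\Big|\bigcup_{i\in J}V(y_i)\Big|-\sum_{i\in J}b(y_i)-\sigma_J,\qquad\Psi=\sum_JG_J^2+\sum_{i<j}\mathbf 1[y_i=y_j].$$
We have $\Psi\ge0$. By Hall's theorem, the instance is positive if and only if $\Psi(a)=0$ for some $a$.

Each $G_J$ is a sum of polynomially many terms $\pm\mathbf 1[a\in B]$, where $B$ is a box. Indeed, the size of the union is $\sum_v\big(1-\mathbf 1[v\notin V(y_i)\text{ for all }i\in J]\big)$, and each $b(y_i)$ and $\sigma_J$ is a sum of at most $n+1$ indicators of tests. Also, $\mathbf 1[y_i=y_j]$ is a sum of $m-1$ indicators of boxes. Expand the squares, and replace each negative term by the indicators of the $h$ complementary boxes, minus one. In FPT time, we obtain a list $\mathcal B$ and a number $t$ with $\Psi=F_{\mathcal B}-t$. Since $\Psi\ge0$, we have $t\le|\mathcal B|$.

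The elements of the coverage instance are the entries of $\mathcal B$, together with $|\mathcal B|+1$ private elements for each coordinate. For each value $x$ of coordinate $i$, there is a set containing the private elements of $i$ and the entries $B$ with $x\notin B_i$. We ask for $h$ sets that cover at least $h(|\mathcal B|+1)+|\mathcal B|-t$ elements. Such sets must include one for each coordinate, so they form a selection $a$. They leave exactly $F_{\mathcal B}(a)$ elements uncovered, so they reach the target exactly when $\Psi(a)=0$. ∎

### 4.2 Beyond Plurality and Veto

A step in the interior of the score vector gives hardness for one more level.

**Theorem 6.** *Consider a positional scoring rule with polynomial scores, and let $\varepsilon>0$.*

1. *If, for all sufficiently large $m$, the vector $s_m$ has a step $\ell$ with $m^\varepsilon\le\ell\le m-m^\varepsilon$, then coNTW is W[3]-hard.*
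2. *If, for all sufficiently large $m$, it has a step $\ell\le m-m^\varepsilon$, then coNTW is W[2]-hard.*

**Corollary 2.** *The problem coNTW is W[3]-hard for Borda and for $\lfloor m/2\rfloor$-approval. It is W[2]-hard for $t$-approval, for every fixed $t\ge1$.*

By Theorem 4, the condition on the step in part 2 cannot be dropped unless W[1] = W[2]. By Theorem 5, the condition $\ell\ge m^\varepsilon$ in part 1 cannot be dropped unless maximum coverage is W[3]-hard.

#### Proof of Theorem 6

Fix a rule with polynomial scores. We write $s$ for $s_m$. We start with a score adjustment of a kind that is standard for possible winners [Baumeister et al., 2011].

**Lemma 5.** *Let $\mathbf P$ be a partial profile in which $c$ has the same score in all completions. Designate some, but not all, of the other candidates as* rivals*, and give each rival $y$ an integer quota $t(y)\ge0$ in unary. In polynomial time, one can add complete votes and choose a tie breaker so that only rivals can defeat $c$, and a rival $y$ does so exactly when it gets at least $t(y)$ points from $\mathbf P$.*

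*Proof.* The scores generate the additive group of integers modulo $s(1)$. Hence some sum of fewer than $s(1)$ scores, with repetition, is congruent to one. So one is a sum of at most $2s(1)$ signed scores. A transfer between positions $j$ and $m$ moves $s(j)$ points. Therefore, polynomially many transfers move exactly one point from any candidate to any other.

Let $\mathbf P$ have $n$ voters, let $\sigma$ be the score of $c$, and put $K=1+n\,s(1)+\max_yt(y)$. From a non-rival other than $c$, move $K-\sigma$ points to $c$ and $K-t(y)$ points to each rival $y$. Ignoring the points that the transfers give to everyone, $c$ has $K$ points and every other non-rival has fewer. A rival has at least $K$ exactly when it meets its quota. Put $c$ last in the tie breaker. ∎

Our votes will offer a choice between two orders, and the better choice will yield an absolute value. We therefore reduce from the following *deviation problem*. Its input consists of lists $\mathcal B_1,\dots,\mathcal B_T$ of $R\ge1$ boxes each, numbers $j_1,\dots,j_T\in\{0,\dots,R\}$, and an integer $\theta\ge1$ in unary. The question is whether some $a\in[N]^h$ satisfies
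$$\Lambda(a):=\sum_{t=1}^T\big|F_{\mathcal B_t}(a)-j_t\big|\ge\theta.$$

**Lemma 6.** *The deviation problem is W[3]-hard with parameter $h$.*

*Proof.* Take a conjunction of $g\ge1$ conditions $F_{\mathcal B}(a)\ge1$, as in Lemma 1(3). Pad the lists with empty boxes to a common length $\rho\ge1$. For every $F\in\{0,\dots,\rho\}$,
$$\sum_{j=0}^{\rho}|F-j|+F(\rho-F)=\binom{\rho+1}{2}.$$
Replacing the term $|F-1|$ by a second copy of $|F|$ gives
$$2|F|+\sum_{j=2}^{\rho}|F-j|+F(\rho-F)=\binom{\rho+1}{2}+\begin{cases}1&\text{if }F\ge1,\\-1&\text{if }F=0.\end{cases}\tag{2}$$

For $F=F_{\mathcal B}(a)$, the product $F(\rho-F)$ counts the pairs $(B,B')$ of entries of $\mathcal B$ with $a\in B\setminus B'$. Each such difference is a disjoint union of $h$ boxes. So the product equals $|F_{\mathcal B'}(a)-0|$ for a list $\mathcal B'$ of $h\rho^2$ boxes.

Let $\Lambda$ be the sum of the left side of (2) over the $g$ conditions, with all lists padded to length $R=h\rho^2$. Put $\theta=g\big(\binom{\rho+1}{2}+1\big)$. Then $\Lambda(a)\ge\theta$ exactly when all the conditions hold. ∎

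For an instance of the deviation problem, define
$$u=2^hR,\qquad\lambda=\lceil\log_2s_m(1)\rceil+1,\qquad D(m)=\theta\lambda R+2u+R+hN+3.$$

**Lemma 7.** *Suppose we are given an instance of the deviation problem, a number $m$, and a step $\ell$ of $s_m$ with $D(m)\le\ell\le m-D(m)$. Then an equivalent instance of coNTW with $k=h+2$ can be constructed in time polynomial in $m$ and the size of the instance.*

*Proof.* The scores near $\ell$ may be irregular. We first find a range of positions over which their sum changes almost linearly under a shift.

**Claim 1.** *One can find integers $\Delta\ge1$ and $\ell-\theta\lambda R\le q_0<q_1\le\ell+1+\theta\lambda R$ such that*
$$\gamma(x):=\sum_{q=q_0+1}^{q_1}\big(s(q-x)-s(q)\big)$$
*satisfies $x\Delta\le\gamma(x)\le(1+1/\theta)\,x\Delta$ for all $x\in\{0,\dots,R\}$.*

*Proof.* For $0\le i\le\theta\lambda$, let $\Delta_i=s(\ell-iR)-s(\ell+1+iR)$. Then $1\le\Delta_i\le s(1)$. Since $(1+1/\theta)^{\theta\lambda}\ge2^\lambda>s(1)$, some $i<\theta\lambda$ satisfies $\Delta_{i+1}\le(1+1/\theta)\Delta_i$. Take $\Delta=\Delta_i$, $q_0=\ell-iR$ and $q_1=\ell+1+(i+1)R$. Telescoping gives
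$$\gamma(x)=\sum_{y=0}^{x-1}\big(s(q_0-y)-s(q_1-y)\big).$$
As $s$ is nonincreasing, each summand lies between $\Delta_i$ and $\Delta_{i+1}$. ∎

Put $\Gamma(a)=\sum_t\gamma\big(|F_{\mathcal B_t}(a)-j_t|\big)$. Since $(\theta-1)(1+1/\theta)<\theta$, Claim 1 gives
$$\Gamma(a)\ge\theta\Delta\iff\Lambda(a)\ge\theta.\tag{3}$$

The election has $m$ candidates. The rivals are $d_1$, $d_2$ and the *selectors* $(i,x)\in[h]\times[N]$. The other candidates are $c$ and the *dummies*. The *team* of a selection $a$ is $\{(1,a_1),\dots,(h,a_h),d_1,d_2\}$. The profile has two partial parts, $\mathbf P^1$ and $\mathbf P^2$, followed by complete votes.

<u>The first part.</u> The profile $\mathbf P^1$ has one vote for each $t\in[T]$, each $q$ with $q_0<q\le q_1$, and each of the two orderings $(d,d')$ of $\{d_1,d_2\}$. Write $\mathcal B=\mathcal B_t$ and $j=j_t$. The vote uses five disjoint sets of dummies:

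- a set $U$ of size $u$, identified with the pairs $(B,\sigma)$ of an entry $B$ of $\mathcal B$ and a vector $\sigma\in\{0,1\}^h$;
- sets $H$, $K$, $J$ and $J'$, of sizes $q-(2u+h+1)$, $u$, $R-j$ and $j$, respectively.

The inequality $\ell\ge D(m)$ ensures that $|H|\ge0$, and $\ell\le m-D(m)$ ensures that there are enough dummies. Let
$$U_{i,x}=\{(B,\sigma):\sigma_i\ne\mathbf 1[x\in B_i]\},\qquad U^*=\{(B,\sigma):\sigma=(1,\dots,1)\}.$$
The vote puts $c$ below everyone. Its only other comparisons are these:

- $(i,x)$ is below $H\cup U_{i,x}$;
- $d$ is below $H\cup K\cup J\cup U^*$;
- $d'$ is below $H\cup K\cup J'\cup(U\setminus U^*)$.

**Claim 2.** *Let $a$ be a selection. In every linear extension of this vote, the $i$th highest member of the team of $a$ has position at least $\pi_i$, where*
$$\pi_i=|H|+(1-2^{-i})u+i\quad(i\le h),\qquad\pi_{h+1}=q-|F_{\mathcal B}(a)-j|,\qquad\pi_{h+2}=q+R+1.$$
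*Some extension attains all these bounds and puts $(i,a_i)$ in position $\pi_i$ for every $i\le h$.*

*Proof.* The position of the $i$th highest member is at least $i$ plus the number of dummies that are required above one of the $i$ highest members. These dummies always include $H$, and we count the others.

Any $i$ selectors of the team jointly require exactly $(1-2^{-i})u$ elements of $U$. Each of $d$ and $d'$ requires at least $|K|=u$ dummies. This proves the bound for $i\le h$.

The $h$ selectors leave out exactly one pair $(B,\sigma)$ for each entry $B$. That pair lies in $U^*$ if and only if $a\in B$. Write $F=F_{\mathcal B}(a)$. The selectors and $d$ together require
$$(u-R)+F+u+(R-j)=2u+(F-j)$$
dummies. The selectors and $d'$ together require
$$(u-R)+(R-F)+u+j=2u-(F-j).$$
A subset of the team that contains both $d$ and $d'$ requires $2u+R$ dummies. This proves the last two bounds.

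To attain the bounds, list the selectors of the team in order, then the one of $d,d'$ with the smaller count, and then the other. Precede each by its required dummies that have not yet been listed. Finish with the remaining candidates, with $c$ last. ∎

For $i\le h$, let $\kappa_i$ be the sum of $s(\pi_i)$ over the votes of $\mathbf P^1$. Let
$$\kappa=T\sum_{q=q_0+1}^{q_1}\big(s(q)+s(q+R+1)\big).$$
These numbers do not depend on $a$. Claim 2 has two consequences.

- **(A)** In every completion of $\mathbf P^1$, the team of $a$ gets at most $\sum_i\kappa_i+2\kappa+2\Gamma(a)$ points in total.
- **(B)** In some completion, each $(i,a_i)$ gets $\kappa_i$ points, and each of $d_1,d_2$ gets $\kappa+\Gamma(a)$ points.

For (B), complete the two votes of each pair $(t,q)$ in the same way, with $d_1$ and $d_2$ exchanged.

<u>The second part.</u> We use the edge contests of Imber and Kimelfeld [2021] to allow only one selector per coordinate. Let $M=2|\mathbf P^1|\,s(1)+1$. For all $i$ and $x<x'$, the profile $\mathbf P^2$ has $M$ optional transfers at step $\ell$ from $(i,x)$ to $(i,x')$. Let $\mu(y)$ be the largest score that $y$ can get from $\mathbf P^2$.

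All members of a team can attain $\mu$ simultaneously. On the other hand, of any two selectors with the same coordinate, one falls short of $\mu$ by at least $M/2$. This is more than it can get from $\mathbf P^1$.

<u>The quotas.</u> The score of $c$ is fixed in both parts. Apply Lemma 5 to their union. The quota of a selector $y=(i,x)$ is $\mu(y)+\kappa_i$. The quota of $y\in\{d_1,d_2\}$ is $\mu(y)+\kappa+\theta\Delta$.

If $\Lambda(a)\ge\theta$, then by (3) and (B), all $h+2$ members of the team of $a$ meet their quotas in one completion.

Conversely, suppose that $h+2$ candidates defeat $c$. They are rivals, and at most one selector of each coordinate meets its quota. Hence they form the team of some $a$. To meet its quotas, the team must get at least $\sum_i\kappa_i+2\kappa+2\theta\Delta$ points from $\mathbf P^1$. By (A) we have $\Gamma(a)\ge\theta\Delta$, and (3) gives $\Lambda(a)\ge\theta$. This proves Lemma 7. ∎

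We now finish the proof of Theorem 6. Since the scores are polynomial, $\lambda=O(\log m)$. Hence, for an instance of the deviation problem, we can choose $m$ so that the hypothesis on $s_m$ applies and $D(m)\le m^\varepsilon$, with $m$ polynomial in $2^h$ and the size of the instance. Part 1 follows from Lemmas 6 and 7.

For part 2, take a set cover instance with $N'$ sets, $\theta'\ge1$ elements and parameter $k'$. Since W[2] is contained in W[3], Lemma 6 lets us compute an equivalent instance of the deviation problem in FPT time. Choose $m$ as above, also requiring $m\ge2D(m)+N'$. Let $\ell$ be the last step of $s_m$ that is at most $m-D(m)$. Such a step exists by the hypothesis. If $\ell\ge D(m)$, apply Lemma 7.

Otherwise $\ell+N'\le m-D(m)$, and the choice of $\ell$ gives
$$s(\ell)>s(\ell+1)=\dots=s(\ell+N').$$
Take the element voters and free voters from the proof of Theorem 5, for $k'$ and $\theta'$, and let $n'$ be their number. Confine the sets to positions $\ell,\dots,\ell+N'-1$ by fixing dummies above and below them, and put $c$ last. Apply Lemma 5 with the sets as rivals, each with quota $n's(\ell+1)+\theta'\big(s(\ell)-s(\ell+1)\big)$. A set defeats $c$ exactly when at least $\theta'$ voters put it in position $\ell$. As in Theorem 5, $k'$ sets can do so together if and only if they form a cover. ∎

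## 5 The Case of a Fixed k

The construction of Section 3 is small enough to bound the exponent for each individual $k$. We count time on a random-access machine, with partial orders given as matrices. We compare PTW with the satisfiability of ordinary branching programs, whose tests are Boolean variables. Say that this problem has an *exponential speedup* if, for some $\delta>0$, programs with $\nu$ variables and size $L\ge\nu$ can be handled in time $2^{(1-\delta)\nu}\mathrm{poly}(L)$. Such an algorithm would refute the strong exponential time hypothesis, and would apply to all formulas rather than only to those in CNF.

**Theorem 7.** *Fix $k\ge4$. For plurality, PTW$\langle k\rangle$ can be solved in time $m^{k-1}\mathrm{poly}(n)$. Moreover:*

1. *if it can be solved in time $m^{k-1-\varepsilon}\mathrm{poly}(n)$ for some $\varepsilon>0$, then satisfiability of branching programs has an exponential speedup;*
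2. *if it can be solved deterministically in time $m^{k-1}\mathrm{poly}(n)/(\log m)^{\omega(1)}$, then NEXP does not have polynomial-size formulas.*

*Proof.* <u>Upper bound.</u> This is an implementation of the search of Imber and Kimelfeld [2020]. Give $c$ every vote it can get. For each other candidate, compute its capacity: the largest number of votes with which it does not defeat $c$, or $-1$ if it always does. For each remaining voter, list the candidates of positive capacity that it can vote for, stopping after $n$ of them. The truncation is harmless, since the other voters cannot use up a list of length $n$. All this takes time $O(nm^2)$.

Now try each set $X$ of at most $k-1$ candidates other than $c$ that contains all those of capacity $-1$. Discard the voters who can vote for a member of $X$, and test whether the others can be assigned within their lists and the capacities. Each test is a matching problem of size $\mathrm{poly}(n)$.

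<u>Lower bounds.</u> Let $h=k-1$, and take a program with $\nu$ variables and size $L$. Split the variables into $h$ blocks of size at most $\lceil\nu/h\rceil$, and encode the assignments to each block by $[N]$, where $N=2^{\lceil\nu/h\rceil}$. Reading a variable is then a test. Lemmas 3 and 2 give an equivalent overflow instance with capacities in $\{0,1\}$.

Turn its bins into candidates, and its items into voters who can vote for their admissible bins. Add $c$ and one voter for $c$. In the tie breaker, put the bins of capacity zero before $c$ and the others after it. A bin then defeats $c$ exactly when it overflows. The election has
$$m=hN+L+3,\qquad n=2L+h+2.$$
It can be written down in time $m^2\mathrm{poly}(L)$, which is at most $2^{2\nu/3}\mathrm{poly}(L)$ since $h\ge3$.

In part 1 we may assume $\varepsilon\le1$. The assumed algorithm takes time $2^{(1-\varepsilon/h)\nu}\mathrm{poly}(L)$, as required.

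In part 2, for $L=\nu^{O(1)}$ we have $m^h=O(2^\nu)$ and $\log_2m\ge\nu/h$. So satisfiability of formulas of any fixed polynomial size is decided deterministically in time $2^\nu/\nu^{\omega(1)}$. Williams [2014] proved that such algorithms imply that NEXP does not have polynomial-size formulas. ∎

For veto, the algorithm of Imber and Kimelfeld takes time $m^{k-1}\mathrm{poly}(m,n)$, where the degree of the polynomial is independent of $k$. The next theorem shows that its exponent is conditionally optimal up to an additive constant.

**Theorem 8.** *Fix $k\ge7$ and $\varepsilon>0$. If PTW$\langle k\rangle$ for veto can be solved in time $O(m^{k-1-\varepsilon})$ on profiles with $n\le m^3$, then satisfiability of branching programs has an exponential speedup.*

*Proof.* We may assume $\varepsilon\le1$. Apply Lemma 4 to the overflow instance from the preceding proof. The election has $m=|Z|+|E|+2=O(N+L)$ candidates. Capacities and multiplicities are at most one, so there are at most $1+|Z|+2|E|+|Z||E|\le m^2$ transfers, including the optional ones. Hence $n\le m^3$. Writing the profile takes time $m^5\mathrm{poly}(L)\le2^{5\nu/6}\mathrm{poly}(L)$, since $h\ge6$. The assumed algorithm takes time $2^{(1-\varepsilon/h)\nu}\mathrm{poly}(L)$. ∎

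## 6 Concluding Remarks

We showed that possible top-$k$ winners are W[SAT]-hard for every positional scoring rule, including the two rules whose possible winners are found by a matching algorithm. For the complement of the necessary problem, we proved that W[1]-hardness is tight for veto and rises to W[3]-hardness for Borda.

Several gaps remain. When voters are listed individually, we place PTW for plurality and veto between W[SAT] and W[P], but do not prove completeness for either class. For coNTW under Borda, we know of no parameterized upper bound better than XP. Finally, Theorem 6 does not cover all scoring rules, and a full classification of coNTW by the parameter $k$ is open.
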